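# Random Binary Search: A Coin-Tossing Proof of the Sampling Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Random binary search, applied to a function of one variable with $n$ local minima and almost everywhere nonzero derivative, ends at a random local minimum. We give a short proof of Zemel's product formula for the probability of each outcome. For any given minimum, the search can be run so that it ends there exactly when $n-1$ independent coins all show heads. Each probability takes $O(n)$ arithmetic operations to evaluate. We also correct a slip in the formula as printed in 1984, and show that a straight-line arithmetic program for all $n$ probabilities needs $\Omega(n\log n)$ operations.

## 1. Introduction

Binary search on the sign of the derivative finds a local minimum of a function on an interval. If each cut is made at a uniformly random point, repeated runs can find different minima, and the method becomes a tool for global optimization. Its usefulness then depends on how likely each minimum is to be found. Zemel [12] showed that these probabilities are products of ratios of distances between the extrema.

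Zemel's proof first decouples the two sides of a minimum by means of an auxiliary process. It then reduces an integral recursion to a finite one, solves that recursion for the two extreme minima, and multiplies the results. The same distribution arises in Kerov's continuous version [6] of the hook walk of Greene, Nijenhuis and Wilf [4, 5]; see [10, formula (1)]. The standard hook walk argument proves by induction a formula for the probability of visiting prescribed sets of rows and columns, sums over these sets, and factors the sum. Weighted versions, and bijective proofs of the associated identities, are in [2, 7]. Closest in spirit to this note is recent work of Chow [1] on Hikita's transition probabilities, which are products of the same shape. Chow uses a weighted random permutation, attaches an indicator to each factor, and checks that the indicators are independent.

In this note we obtain the formula directly from the search, with one coin for each factor. There is no recursion to solve, no sum over paths, and no translation into tableaux or permutations. The coins are independent by construction. Only the proof is offered as new, and its ingredients are familiar. Fixing one minimum and watching the cuts that would discard it is Zemel's idea; he calls such cuts pivots. Revealing a uniform choice through successive yes-or-no decisions is the device behind the Feller coupling [3] and is closely related to the independence of records [9]. The freedom to toss a coin either in advance or when it is needed is the principle of deferred decisions [8].

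Section 2 describes the search. Section 3 contains the formula and its proof, which uses no result from the literature. Section 4 treats computation and corrects three statements in [12]. Section 5 specializes to equally spaced extrema.

## 2. Notations and Preliminaries

Let $f$ be continuous on $u=[a,b]$, with local minima $x_1,\dots,x_n$ separated by local maxima $y_2,\dots,y_n$:

$$a=y_1\le x_1<y_2<x_2<\dots<y_n<x_n\le y_{n+1}=b .$$

The intervals $L_j=(y_j,x_j)$ and $R_j=(x_j,y_{j+1})$ are the left and right *slopes* of $x_j$. We need two assumptions, both of which hold in the setting of [12].

**(A1)** The derivative $f'$ exists and is negative almost everywhere on each $L_j$. It exists and is positive almost everywhere on each $R_j$.

**(A2)** A tolerance $\delta>0$ is given, and distinct minima are at least $\delta$ apart.

The search starts with the interval $u$. At each step it draws a *cut* $z$ uniformly from the current interval $[c,d]$. It keeps $[c,z]$ if $f'(z)>0$ and $[z,d]$ if $f'(z)<0$, and discards the rest. It stops when the length is less than $\delta$. We ignore the null event that some cut is an extremum or an exceptional point of (A1).

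The search stops almost surely. Indeed, whatever the past, a cut falls in the middle half of the interval with probability $1/2$, and it then removes at least a quarter of the length. Also, the current interval always contains a minimum. Its ends satisfy $c\in[y_j,x_j]$ and $d\in[x_m,y_{m+1}]$ for some $j$ and $m$, and $c<d$ forces $j\le m$, so $x_j\in[c,d]$. By (A2), the final interval contains exactly one minimum $\bar x$. Write

$$p_i=\Pr[\bar x=x_i],\qquad P=(p_1,\dots,p_n).$$

## 3. Analysis

**Theorem 1.** *Under (A1) and (A2), for $i=1,\dots,n$,*

$$p_i=\prod_{j<i}\frac{x_i-y_{j+1}}{x_i-x_j}\ \prod_{j>i}\frac{y_j-x_i}{x_j-x_i}. \tag{1}$$

Thus every other minimum $x_j$ contributes one factor, which we denote by $\theta_{ij}$. It is the fraction of the segment between $x_i$ and $x_j$ that is not covered by a slope of $x_j$.

**Proof.** Fix $i$. For $j\ne i$ let $B_j$ be the slope of $x_j$ that faces $x_i$, so that $B_j=R_j$ for $j<i$ and $B_j=L_j$ for $j>i$. By the rule of the search, a cut in an interval containing $x_i$ discards $x_i$ exactly when it falls in some $B_j$. As long as $x_i$ survives, therefore, each $B_j$ lies wholly inside or wholly outside the current interval.

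While $x_i$ survives, draw each cut as follows. Choose one of the two sides of $x_i$ in the current interval, with probability proportional to its length. The extrema of $f$ divide this side into pieces. Scan the pieces from the outer end toward $x_i$. At a piece whose ends are at distances $s<t$ from $x_i$, move on with probability $s/t$; otherwise stop and place the cut uniformly in that piece. This is a uniform cut revealed in stages, because a uniform point of $(0,t)$ lies in $(0,s)$ with probability $s/t$, and is conditionally uniform on whichever of $(0,s)$ and $(s,t)$ contains it.

At the piece $B_j$ the ratio $s/t$ equals $\theta_{ij}$, whatever the current interval. Moreover, *the decision at $B_j$ is made at most once in the whole search*. For once a scan reaches $B_j$, the cut falls in $B_j$ or between $B_j$ and $x_i$, so it discards either $x_i$ or all of $B_j$.

We may therefore toss $n-1$ independent coins in advance, coin $j$ showing heads with probability $\theta_{ij}$, and move on from $B_j$ exactly when coin $j$ shows heads. All other choices use fresh randomness. Each coin is unused until its one decision is made, so the law of the search is unchanged.

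If all the coins show heads, no cut falls in any $B_j$, and $\bar x=x_i$. Conversely, if $\bar x=x_i$, then each other $x_j$ was discarded by a cut between $B_j$ and $x_i$. The scan for that cut moved on from $B_j$, so coin $j$ shows heads. Hence

$$p_i=\Pr[\text{all the coins show heads}]=\prod_{j\ne i}\theta_{ij}. \qquad\square$$

Two structural facts which Zemel needs on the way to the formula, his Theorem 3(i) and Corollary 3.1, can now be read off from it.

**Corollary 1.1.** *Assume (A1) and (A2).*

*(i) The probability $p_i$ is the product of the probabilities of ending at $x_i$ for the searches started on $[a,x_i]$ and on $[x_i,b]$. (A search on a single point ends at that point.)*

*(ii) The vector $P$ does not depend on the lengths of $L_1$ and $R_n$.*

**Proof.** Theorem 1, applied to $[a,x_i]$ and to $[x_i,b]$, gives respectively the first and the second product in (1). This proves (i). For (ii), note that $y_1$ and $y_{n+1}$ do not occur in (1). $\square$

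## 4. The Computation of P

Formula (1) gives any one $p_i$ in $O(n)$ arithmetic operations, and hence all of $P$ in $O(n^2)$. The following two examples are taken from [12].

**Example 1.** For $(x_1,y_2,x_2)=(1,5,6)$ we get $p_1=4/5$ and $p_2=1/5$.

**Example 2.** For $(x_1,y_2,x_2,y_3,x_3)=(1,2,3,4,5)$ we get

$$p_1=p_3=\tfrac12\cdot\tfrac34=\tfrac38,\qquad p_2=\tfrac12\cdot\tfrac12=\tfrac14 .$$

**Remark.** The cases $i=1$ and $i=n$ of (1) are formulas (10) and (11) of [12]. The general case is exactly what those formulas give when combined by Theorem 3(i) of [12], as that paper prescribes. Three statements in the 1984 text, however, need correction.

(a) Its formula (12), and the accompanying rule $p_i=q_i\bar q_i$, measure distances from $x_1$ and $x_n$ where they should be measured from $x_i$. In Example 1 the rule gives $p_2=4/5$, although [12] itself reports the correct value $1/5$. Formula (1) is the corrected statement.

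(b) Its Theorem 3(ii) asserts that conditioning on $\bar x\le x_i$ gives the distribution for the search on $[a,x_i]$. This fails in Example 2. There $\Pr[\bar x=x_1\mid \bar x\le x_2]=3/5$, while the search on $[a,x_2]$ ends at $x_1$ with probability $1/2$.

(c) Its $O(n)$ algorithm for the *entire* vector $P$ rests on the rule in (a). The next theorem shows that no other arithmetic scheme can achieve that bound.

A *straight-line program* is a fixed sequence of operations $+,-,\times,\div$ applied to the inputs, real constants and earlier results. We use a theorem of Strassen [11]: any such program computing all the elementary symmetric functions of $m$ variables contains $\Omega(m\log m)$ multiplications and divisions, even if linear combinations with constant coefficients are free.

**Theorem 2.** *A straight-line program that computes all of $p_1,\dots,p_n$ from arbitrary positions of the extrema has $\Omega(n\log n)$ operations.*

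**Proof.** The outputs agree with (1) on an open set, and hence as rational functions. Fix distinct generic values of $x_1,\dots,x_n$, so that no divisor in the program becomes identically zero. Let $Q(w)=\prod_{j=2}^n(w-y_j)$. Formula (1) says that $p_i=Q(x_i)/\prod_{j\ne i}(x_i-x_j)$. Lagrange interpolation then gives

$$Q(w)=\sum_{i=1}^n p_i\prod_{j\ne i}(w-x_j).$$

So the coefficients of $Q$ are linear combinations of the $p_i$ with constant coefficients. Up to sign, they are the elementary symmetric functions of $y_2,\dots,y_n$, and Strassen's theorem applies with $m=n-1$. $\square$

## 5. The Symmetric Case

Suppose that all the slopes have the same length. If $|i-j|=m$, the segment between $x_i$ and $x_j$ consists of $2m$ slopes, one of which belongs to $x_j$. Thus $\theta_{ij}=(2m-1)/(2m)$, and Theorem 1 gives

$$p_i=h(i)\,h(n-i+1),\qquad h(k)=\prod_{m=1}^{k-1}\frac{2m-1}{2m}=\frac{1}{4^{k-1}}\binom{2k-2}{k-1}.$$

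This is the discrete arcsine law, in agreement with Section 6 of [12]. Each $h(k)$ follows from its predecessor in a constant number of operations, so in this case the whole vector $P$ can be computed in $O(n)$ operations.
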